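\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\cox}{\mathrm{Cox}}
\newcommand{\su}{\mathrm{s}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A Short Proof for $\cox/G_t/\infty$ Queues]{A Short Proof of the Diffusion Approximations for $\cox/G_t/\infty$ Queues in a Fast Random Environment}
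\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Infinite server queue, random environment, functional central limit theorem.}
\subjclass[2020]{60K25, 60F17, 60G55, 60K37}

\begin{document}

\begin{abstract}
We give a short proof of the functional central limit theorems of Liu, Honnappa, Tindel and Yip for an initially empty infinite server queue with Cox arrivals of intensity $\ep^{-\beta}\la(s)\psi(Z_{s/\ep})$. We assume that $\psi$ is bounded, and that $\la$ and the time-dependent service distribution function are locally Lipschitz. Given the environment $Z$, the queue length is the difference of two Poisson processes, the arrivals and the departures. Tightness therefore follows from Doob's inequality, without chaining or Orlicz norms. If the time averages of $\psi(Z)$ converge almost surely at rate $t^{-\ka}$ and $0<\beta<2\ka<1$, we obtain the quenched and annealed limits. If they satisfy a functional central limit theorem, we obtain the annealed limit for $\beta>1$, whose covariance we correct, and also for $\beta=1$.
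\end{abstract}

\maketitle

\section{Introduction}

The traffic offered to a service system often combines a slow, predictable trend with rapid random oscillations. A model for this is the $\cox/G_t/\infty$ queue with arrival intensity $\ep^{-\beta}\la(s)\psi(Z_{s/\ep})$, where $\la$ is the trend, $Z$ is an ergodic environment and $\ep$ is small. Liu, Honnappa, Tindel and Yip~\cite{LHTY} obtained functional central limit theorems (FCLTs) for the number of jobs in this queue. Their central result \cite[Theorem~3.6]{LHTY} is quenched: for $0<\beta<1$, under an assumption on the rate of ergodicity, the same Gaussian limit arises for almost every path of $Z$. They also give annealed versions, for $\beta<1$ in \cite[Theorem~4.2]{LHTY} and for $\beta>1$ in \cite[Theorem~4.10]{LHTY}.

Most of the work in \cite{LHTY} goes into tightness. It uses exponential Orlicz norms of Poisson variables, dyadic chaining, a martingale inequality in Orlicz spaces below the finest dyadic scale, and a further argument under the annealed measure. In this paper we replace all of this with one observation. Once the environment is fixed,
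\[
\text{number in system}=\text{arrivals}-\text{departures},
\]
and each term on the right is a Poisson process. The two terms are dependent, but the modulus of continuity is subadditive, so they can be bounded separately. The contributions are as follows; the hypotheses are in Section~\ref{sec:setting}.

\begin{enumerate}[leftmargin=*]
\item We prove the quenched FCLT from three computations: an integration by parts, a characteristic function and a fourth moment. The last one gives a tightness bound that holds for every path of $Z$, with deterministic constants. It also gives the continuity of the limit.
\item We derive all the annealed limits by integrating over $Z$, with no second tightness estimate. This includes the case $\beta=1$, left open in \cite{LHTY}.
\item For $\beta>1$ we obtain the convergence asserted in \cite[Theorem~4.10]{LHTY}, but with a different covariance. The formula printed there is incorrect, as Remark~\ref{rmk:correction} explains.
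\end{enumerate}

Table~\ref{tab:summary} lists the limits. No result of \cite{LHTY} and no FCLT for queues, martingales or empirical processes is used in the proofs.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Regime & Environment & Measure & Limit\\
\hline
$0<\beta<2\ka$ & Hypothesis~\ref{hyp:erg} & quenched and annealed & $\bar G$\\
$\beta=1$ & Hypothesis~\ref{hyp:clt} & annealed & $\bar G+G_{\su}$\\
$\beta>1$ & Hypothesis~\ref{hyp:clt} & annealed & $G_{\su}$\\
\hline
\end{tabular}
\medskip
\caption{Limits of the rescaled queue under Hypotheses~\ref{hyp:arr} and~\ref{hyp:serv}. The independent Gaussian processes $\bar G$ and $G_{\su}$ are given by \eqref{eq:Sigma} and \eqref{eq:Gs}.}
\label{tab:summary}
\end{table}

\subsection{Literature Survey}
The closest work is \cite{LHTY} itself, which continues \cite{HLTY}. We take from it the splitting \eqref{eq:split} into queueing noise and environmental noise, and the treatment of the latter by integration by parts and a continuous mapping. Moreover, the last lemma of \cite[Appendix~B]{LHTY} already writes an increment inside one dyadic cell as a combination of three martingales with different filtrations. Our point is that a decomposition of this kind holds on the whole time axis, which makes the chaining around it unnecessary.

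The remaining ingredients are classical. The Poisson property of the departures is found in Mirasol~\cite{Mir} and, for time-varying rates, in Eick, Massey and Whitt~\cite{EMW}. Applying a maximal inequality on blocks of equal length is the usual route to Donsker's theorem~\cite{Bill}. Gaussian limits for related models are derived from Poisson random measures by Kurtz~\cite{Kurtz} and by Pang and Pardoux~\cite{PP1,PP2}.

Heavy-traffic limits for infinite server queues have also been proved through service times with finitely many values~\cite{GW}, sequential empirical processes~\cite{KP,PW} and measure-valued processes~\cite{DM}. Pang and Zhou~\cite{PZ} allow general arrivals and arrival-dependent service times, using maximal inequalities obtained by chaining. The chaining in \cite{LHTY} is adapted from Resnick and Rootz\'en~\cite{RR}; see also \cite{IJB}. Those two papers study a long-time scaling in which the arrivals can fluctuate much more than the queue. Here both fluctuate on the scale $\ep^{-\beta/2}$, so nothing is lost by separating arrivals from departures. Finally, for exponential service times and particular environments, the change of regime between the two kinds of noise is known from \cite{ABMTD,BDM,HvLM}.

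\smallskip
\paragraph{\bf Notations}
For a function $f$ on $\R_+$ we set
\[
\|f\|_T=\sup_{t\le T}|f(t)|,\qquad
w_T(f,\delta)=\sup\{|f(u)-f(t)| : t,u\in[0,T],\ |u-t|\le\delta\}.
\]
We write $\cD$ for the c\`adl\`ag functions on $\R_+$ with the Skorokhod $J_1$ topology, and $\cC$ for the continuous functions vanishing at $0$ with the locally uniform topology.

\section{Settings and Results}\label{sec:setting}

The environment $Z$ is a c\`adl\`ag process in $\R^d$ on a probability space $(\Omega,\mathcal F,\PP)$. We call $\PP$ the annealed measure. The quenched measure $\PP_Z$ is the law of the queue given the path $Z$, and $\E_Z$ is its expectation. Convergence in law under these measures is written $\Longrightarrow_{\PP}$ and $\Longrightarrow_{\PP_Z}$.

\subsection{Assumptions}
The first two hypotheses define the queue. They are in force throughout the paper.

\begin{hypothesis}[Arrivals]\label{hyp:arr}
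Given $Z$, the arrival times $\Gamma^\ep_k$ form a Poisson process on $\R_+$ with intensity $\ep^{-\beta}\la(s)\psi(Z_{s/\ep})$. Here $\beta>0$, the function $\la\ge0$ is locally Lipschitz, and $\psi\ge0$ is bounded and Borel.
\end{hypothesis}

\begin{hypothesis}[Service]\label{hyp:serv}
Given $Z$ and the arrival times, the service times $L^\ep_k$ are independent, with laws $\nu(\Gamma^\ep_k,\cdot)$ on $(0,\infty)$. The function $(s,r)\mapsto\bar F_s(r):=\nu(s,(r,\infty))$ is locally Lipschitz on $\R_+^2$.
\end{hypothesis}

The next two hypotheses are assumed only where stated. They involve a constant $\bar\psi\ge0$, which in \cite{LHTY} is the mean of $\psi$ under the invariant law of $Z$. Set
\[
R^\ep(t)=\int_0^t\big(\psi(Z_{s/\ep})-\bar\psi\big)\,\dd s .
\]

\begin{hypothesis}[Rate of ergodicity]\label{hyp:erg}
There are $\ka\in(0,1/2)$ and a finite random variable $C(Z)$ such that, almost surely,
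\[
\left|\frac1t\int_0^t\psi(Z_u)\,\dd u-\bar\psi\right|\le\frac{C(Z)}{(1+t)^{\ka}}\qquad\text{for all }t>0 .
\]
\end{hypothesis}

Applied at time $t/\ep$, this bound gives
\begin{equation}\label{eq:R}
\|R^\ep\|_T\le C(Z)\,T^{1-\ka}\ep^{\ka}\qquad\text{for all }T,\ep>0 .
\end{equation}

\begin{hypothesis}[Gaussian fluctuations of the environment]\label{hyp:clt}
As $\ep\to0$, we have $Y^\ep:=\ep^{-1/2}R^\ep\Longrightarrow_{\PP}\sigma_\psi W$ in $\cC$, where $\sigma_\psi>0$ and $W$ is a standard Brownian motion.
\end{hypothesis}

\begin{remark}\label{rmk:hyp}
Each of these hypotheses follows from its counterpart in \cite{LHTY}. That paper assumes Hypothesis~\ref{hyp:erg} for every $\ka<1/2$, so the condition $0<\beta<2\ka$ covers its whole subcritical range $0<\beta<1$.

Only Hypothesis~\ref{hyp:serv} needs checking. In \cite[Hypothesis~2.5]{LHTY}, the law $\nu(s,\cdot)$ has a density with $\ell_s\le g$ and $\partial_s\ell_s\le g$ for $s>0$, where $g(r)=C(r^{-1-\al}\wedge1)$ and $\al>0$. The first bound makes $\bar F_s(r)$ Lipschitz in $r$, uniformly in $s$. The second gives $\ell_{s'}-\ell_s\le(s'-s)g$ for $0<s<s'$. Integrating this over $(r,\infty)$ and over $(0,r]$ yields
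\[
\pm\big(\bar F_{s'}(r)-\bar F_s(r)\big)\le(s'-s)\|g\|_{L^1}.
\]
The law $\nu(0,\cdot)$ does not affect the queue and can be defined by continuity.
\end{remark}

By the marking theorem \cite[Chapter~VI]{Cin}, under $\PP_Z$ the point process $M^\ep=\sum_k\delta_{(\Gamma^\ep_k,L^\ep_k)}$ is a Poisson random measure on $\R_+\times(0,\infty)$ with mean $\ep^{-\beta}\nu^\ep_0$, where
\[
\nu_0^\ep(\dd s,\dd r)=\la(s)\psi(Z_{s/\ep})\,\nu(s,\dd r)\,\dd s .
\]
The jobs that have arrived by time $t$, have departed by time $t$, or are present at time $t$ are the points of $M^\ep$ in
\[
A_t=\{(s,r): s\le t\},\qquad D_t=\{(s,r): s+r\le t\},\qquad Q_t=A_t\setminus D_t ,
\]
respectively. Since $D_t\subset A_t$, the number in system, taken right continuous, is
\begin{equation}\label{eq:N}
N^\ep(t)=M^\ep(Q_t)=M^\ep(A_t)-M^\ep(D_t).
\end{equation}

\subsection{The Rescaled Queue}
Let $h(s,t)=\la(s)\bar F_s((t-s)^+)$. This function is locally Lipschitz on $\R_+^2$. We fix a constant $K_T$ that bounds both $h$ and its Lipschitz constant on $[0,T]^2$. Put
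\[
m_0^\ep(t)=\nu_0^\ep(Q_t)=\int_0^t h(s,t)\psi(Z_{s/\ep})\,\dd s,\qquad
\bar m_0(t)=\bar\psi\int_0^t h(s,t)\,\dd s .
\]
As in \cite{LHTY}, we study
\begin{equation}\label{eq:split}
G^\ep:=\ep^{\beta/2}\big(N^\ep-\ep^{-\beta}\bar m_0\big)=G_1^\ep+G_2^\ep,
\end{equation}
where
\[
G_1^\ep=\ep^{\beta/2}\big(N^\ep-\ep^{-\beta}m_0^\ep\big),\qquad
G_2^\ep=\ep^{-\beta/2}\big(m_0^\ep-\bar m_0\big).
\]
The queueing noise $G_1^\ep$ is centered under $\PP_Z$. The environmental noise $G_2^\ep$ is continuous and depends only on $Z$. The limit of $G^\ep_1$ will have covariance
\begin{equation}\label{eq:Sigma}
\Sigma(t,u)=\bar\psi\int_0^{t\wedge u}\la(s)\bar F_s\big((t\vee u)-s\big)\,\dd s .
\end{equation}

\subsection{Outline of Results and Tools}
The quenched FCLT is Theorem~\ref{thm:quenched}. The annealed FCLTs are Theorems~\ref{thm:sub} and~\ref{thm:super}. Apart from the basic theory of weak convergence, we use three textbook facts.

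\begin{enumerate}[leftmargin=*,label=(T\arabic*)]
\item\label{T1} Let $M$ be a Poisson random measure with mean $m$. If $f$ is bounded, measurable and zero outside a set of finite $m$-measure, then $\E\exp(i\int f\,\dd M)=\exp\int(e^{if}-1)\,\dd m$; see \cite[Chapter~VI]{Cin}. A Poisson variable with mean $a$ has fourth central moment $3a^2+a$.
\item\label{T2} (Doob) A c\`adl\`ag martingale $U$ satisfies $\E\sup_{t\le\delta}U(t)^4\le(4/3)^4\,\E\,U(\delta)^4$.
\item\label{T3} Let $X_n$ be processes in $\cD$ with $X_n(0)=0$ whose finite dimensional distributions converge. Suppose that $\lim_{\delta\to0}\limsup_n\PP(w_T(X_n,\delta)>\eta)=0$ for all $T,\eta>0$. Then $X_n$ converges in law in $\cD$ to a continuous process having the limiting finite dimensional distributions. This is the Arzel\`a--Ascoli criterion; see \cite[Theorems~15.1 and~15.5]{Bill} and, for the half-line, \cite[Proposition~VI.3.26]{JS}.
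\end{enumerate}

\section{Quenched Analysis}

In this section the path $Z$ is fixed.

\subsection{Averaging the Environment}
One estimate controls both the mean and the covariance of the queue.

\begin{lemma}\label{lem:avg}
For all $t,u\in[0,T]$,
\begin{equation}\label{eq:cov}
\big|\nu_0^\ep(Q_t\cap Q_u)-\Sigma(t,u)\big|\le K_T(1+T)\,\|R^\ep\|_T .
\end{equation}
In particular,
\begin{equation}\label{eq:G2}
\|G_2^\ep\|_T\le K_T(1+T)\,\ep^{-\beta/2}\|R^\ep\|_T .
\end{equation}
\end{lemma}

\begin{proof}
Let $t\le u$. Then $Q_t\cap Q_u=\{(s,r):s\le t,\ s+r>u\}$. Since $h(\cdot,u)$ and $R^\ep$ are Lipschitz on $[0,T]$ and $R^\ep(0)=0$, integration by parts gives
\begin{align}
\nu_0^\ep(Q_t\cap Q_u)-\Sigma(t,u)&=\int_0^t h(s,u)\,\dd R^\ep(s)\notag\\
&=h(t,u)R^\ep(t)-\int_0^t\partial_sh(s,u)R^\ep(s)\,\dd s .\label{eq:ibp}
\end{align}
This proves \eqref{eq:cov}. The case $u=t$ gives \eqref{eq:G2}.
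\end{proof}

\subsection{Central Limit Theorem: Subcritical Case}
By Remark~\ref{rmk:hyp}, the following statement contains \cite[Theorem~3.6]{LHTY}.

\begin{theorem}[Quenched FCLT]\label{thm:quenched}
Assume Hypotheses~\ref{hyp:arr}, \ref{hyp:serv} and~\ref{hyp:erg}, with $0<\beta<2\ka$. Then for almost every path $Z$, as $\ep\to0$,
\[
G^\ep\Longrightarrow_{\PP_Z}\bar G\qquad\text{in }\cD,
\]
where $\bar G$ is a continuous centered Gaussian process with covariance \eqref{eq:Sigma}.
\end{theorem}

We first check the two conditions of \ref{T3} for $G_1^\ep$.

\subsubsection{Finite Dimensional Convergence}

\begin{proposition}\label{prop:fidi}
Consider a sequence $\ep\to0$ along which $\|R^\ep\|_T\to0$ for every $T$. Along it, the finite dimensional distributions of $G_1^\ep$ under $\PP_Z$ converge to the centered Gaussian laws with covariance $\Sigma$.
\end{proposition}

\begin{proof}
Given $t_1,\dots,t_n\in[0,T]$ and $\theta_1,\dots,\theta_n\in\R$, let $f=\sum_j\theta_j\mathbf 1_{Q_{t_j}}$. This function is bounded and vanishes outside $A_T$, and $\nu_0^\ep(A_T)$ is bounded in $\ep$. By \ref{T1} and the inequality $|e^{ix}-1-ix+x^2/2|\le|x|^3/6$,
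\begin{align*}
\E_Z\exp\Big(i\sum_j\theta_jG_1^\ep(t_j)\Big)
&=\exp\Big(\ep^{-\beta}\int\big(e^{i\ep^{\beta/2}f}-1-i\ep^{\beta/2}f\big)\,\dd\nu_0^\ep\Big)\\
&=\exp\Big(-\frac12\sum_{j,k}\theta_j\theta_k\,\nu_0^\ep(Q_{t_j}\cap Q_{t_k})+O(\ep^{\beta/2})\Big).
\end{align*}
By \eqref{eq:cov}, this tends to $\exp\big(-\frac12\sum_{j,k}\theta_j\theta_k\Sigma(t_j,t_k)\big)$.
\end{proof}

\subsubsection{Tightness}
The next bound replaces Appendices~B and~C of \cite{LHTY}. It requires no ergodicity.

\begin{proposition}\label{prop:tight}
Let $T>0$ and $c=K_T(1+T)\sup\psi$. For every path $Z$, every $\ep>0$ and every $\delta=T/n$ with $n$ a positive integer,
\begin{equation}\label{eq:tight}
\E_Z\big[w_T(G_1^\ep,\delta)^4\big]\le 8^4\,T\,\big(3c^2\delta+c\,\ep^\beta\big).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:N} we have $G_1^\ep=U_A-U_D$, where for $B\in\{A,D\}$
\[
U_B(t)=\ep^{\beta/2}\big(M^\ep(B_t)-\ep^{-\beta}\nu_0^\ep(B_t)\big).
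\]
The sets $B_t$ increase with $t$. Hence the c\`adl\`ag process $U_B$ has independent centered increments under $\PP_Z$, and it is a martingale in its own filtration. For $t\le u\le T$,
\begin{align*}
\nu_0^\ep(A_u\setminus A_t)&=\int_t^u h(s,s)\,\psi(Z_{s/\ep})\,\dd s\le c\,(u-t),\\
\nu_0^\ep(D_u\setminus D_t)&=\int_0^u\big(h(s,t)-h(s,u)\big)\psi(Z_{s/\ep})\,\dd s\le c\,(u-t).
\end{align*}
So the increment of $U_B$ over a block $[k\delta,(k+1)\delta]$, $0\le k<n$, is $\ep^{\beta/2}$ times a centered Poisson variable with parameter at most $c\,\delta\ep^{-\beta}$. Let
\[
S_k=\sup_{0\le v\le\delta}|U_B(k\delta+v)-U_B(k\delta)| .
\]
By \ref{T1} and \ref{T2},
\[
\E_Z\big[S_k^4\big]\le(4/3)^4\big(3c^2\delta^2+c\,\delta\ep^\beta\big).
\]
Two times at distance at most $\delta$ lie in the same block or in adjacent blocks, so $w_T(U_B,\delta)\le3\max_kS_k$. Therefore
\[
\E_Z\big[w_T(U_B,\delta)^4\big]\le3^4\sum_{k=0}^{n-1}\E_Z\big[S_k^4\big]\le4^4\,T\,\big(3c^2\delta+c\,\ep^\beta\big).
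\]
Finally $w_T(G_1^\ep,\delta)\le w_T(U_A,\delta)+w_T(U_D,\delta)$, and Minkowski's inequality gives \eqref{eq:tight}.
\end{proof}

\subsubsection{Conclusion}

\begin{corollary}\label{cor:G1}
Let $\beta>0$ be arbitrary. Fix a path $Z$ and a sequence $\ep\to0$ along which $\|R^\ep\|_T\to0$ for every $T$. Then $G_1^\ep\Longrightarrow_{\PP_Z}\bar G$ in $\cD$ along this sequence, with $\bar G$ as in Theorem~\ref{thm:quenched}.
\end{corollary}

\begin{proof}
We have $G^\ep_1(0)=0$ almost surely, and Proposition~\ref{prop:fidi} gives the finite dimensional limits. The modulus condition in \ref{T3} follows from \eqref{eq:tight} and Markov's inequality, because $w_T(G_1^\ep,\delta)$ is nondecreasing in $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quenched}]
Fix a path $Z$ satisfying \eqref{eq:R}. Corollary~\ref{cor:G1} applies to every sequence $\ep\to0$, so $G_1^\ep\Longrightarrow_{\PP_Z}\bar G$. By \eqref{eq:R} and \eqref{eq:G2}, $\|G_2^\ep\|_T=O(\ep^{\ka-\beta/2})\to0$ for every $T$. The theorem follows from \eqref{eq:split}.
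\end{proof}

\section{Annealed Analysis}

The law of $\bar G$ does not depend on $Z$. For this reason the queueing noise keeps its limit under $\PP$ and becomes independent of the environment.

\begin{lemma}\label{lem:anneal}
Suppose that $\|R^\ep\|_T\to0$ in probability for every $T$. Let $V^\ep$ be $Z$-measurable processes with $V^\ep\Longrightarrow_{\PP}V$ in $\cC$, and let $a_\ep\to a$ be real numbers. Then
\[
a_\ep G_1^\ep+V^\ep\Longrightarrow_{\PP}a\bar G+V\qquad\text{in }\cD,
\]
where $\bar G$ and $V$ are independent.
\end{lemma}

\begin{proof}
It suffices to show that every sequence $\ep\to0$ has a subsequence along which the conclusion holds. Choose a subsequence along which, almost surely, $\|R^\ep\|_T\to0$ for all integers $T$. Let $f$ and $g$ be bounded continuous functions on $\cD$ and $\cC$. By Corollary~\ref{cor:G1}, $\E_Zf(G_1^\ep)\to\E f(\bar G)$ almost surely, and hence in $L^1$. Thus
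\[
\E\big[f(G_1^\ep)\,g(V^\ep)\big]=\E\big[\E_Z[f(G_1^\ep)]\,g(V^\ep)\big]\longrightarrow\E f(\bar G)\;\E g(V).
\]
In particular both marginals converge, so the pairs $(G_1^\ep,V^\ep)$ are tight. The display identifies every limit law as the product of the laws of $\bar G$ and $V$. It remains to apply the continuous map $(b,x,y)\mapsto bx+y$ from $\R\times\cD\times\cC$ to $\cD$.
\end{proof}

\subsection{Central Limit Theorem: Subcritical Case}

\begin{theorem}[Annealed FCLT, subcritical]\label{thm:sub}
Assume Hypotheses~\ref{hyp:arr} and~\ref{hyp:serv}, and suppose that
\begin{equation}\label{eq:rate}
\ep^{-\beta/2}\|R^\ep\|_T\to0\quad\text{in probability, for every }T.
\end{equation}
Then $G^\ep\Longrightarrow_{\PP}\bar G$ in $\cD$. Condition \eqref{eq:rate} holds under Hypothesis~\ref{hyp:erg} if $\beta<2\ka$, and under Hypothesis~\ref{hyp:clt} if $\beta<1$.
\end{theorem}

\begin{proof}
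Apply Lemma~\ref{lem:anneal} with $a_\ep=1$ and $V^\ep=G_2^\ep$, which tends to $0$ in probability by \eqref{eq:G2} and \eqref{eq:rate}. The two sufficient conditions follow from \eqref{eq:R} and from $\ep^{-\beta/2}R^\ep=\ep^{(1-\beta)/2}Y^\ep$, respectively.
\end{proof}

\begin{remark}
This contains \cite[Theorem~4.2]{LHTY}, since the arrival model there \cite[Hypothesis~2.3]{LHTY} includes the almost sure rate. The $L^1$-ergodicity and the lower bounds on $\la$ and $\psi$ in \cite[Hypotheses~2.7 and~4.5]{LHTY} are not needed.

Ergodicity in $L^1$ without any rate would not suffice. Take $\la=1$, $\psi(z)=1+(|z|\wedge1)$ and $Z_t=(1+t)^{-\gamma}$ with $0<\gamma<\beta/2$. The time averages of $\psi(Z)$ converge to $\bar\psi=1$. For $t>0$ the variance of $G_1^\ep(t)$ is bounded, whereas $G_2^\ep(t)\ge\ep^{-\beta/2}(1+t/\ep)^{-\gamma}\,\bar m_0(t)\to\infty$.
\end{remark}

\subsection{Central Limit Theorem: Supercritical and Critical Cases}
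For $\beta\ge1$ we normalize by the size of the environmental noise, and set
\[
G^\ep_{\su}=\ep^{\beta-1/2}\big(N^\ep-\ep^{-\beta}\bar m_0\big)=\ep^{(\beta-1)/2}G^\ep .
\]

\begin{theorem}[Annealed FCLT, supercritical and critical]\label{thm:super}
Assume Hypotheses~\ref{hyp:arr}, \ref{hyp:serv} and~\ref{hyp:clt}. The centered Gaussian process
\begin{equation}\label{eq:Gs}
G_{\su}(t)=\sigma_\psi\int_0^t h(s,t)\,\dd W(s)
\end{equation}
has a continuous version, and its covariance is
\begin{equation}\label{eq:Gscov}
\E[G_{\su}(t)G_{\su}(u)]=\sigma_\psi^2\int_0^{t\wedge u}h(s,t)h(s,u)\,\dd s .
\end{equation}
If $\beta>1$, then $G_{\su}^\ep\Longrightarrow_{\PP}G_{\su}$ in $\cD$. If $\beta=1$, then $G_{\su}^\ep\Longrightarrow_{\PP}\bar G+G_{\su}$ in $\cD$, with independent summands.
\end{theorem}

\begin{proof}
For $f\in\cC$ define
\[
\phi f(t)=h(t,t)f(t)-\int_0^t\partial_sh(s,t)f(s)\,\dd s .
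\]
The map $\phi$ is linear, and $\|\phi f\|_T\le K_T(1+T)\|f\|_T$. If $f$ is locally Lipschitz, then $\phi f(t)=\int_0^th(s,t)f'(s)\,\dd s$, which is continuous in $t$. Such functions are dense in $\cC$, so $\phi$ maps $\cC$ continuously into itself.

Integration by parts for Wiener integrals gives $\phi W(t)=\int_0^th(s,t)\,\dd W(s)$ almost surely, for each $t$. Hence $\sigma_\psi\phi W$ is a continuous version of $G_{\su}$, and \eqref{eq:Gscov} is the It\^o isometry.

By \eqref{eq:split} and \eqref{eq:ibp} with $u=t$,
\[
G_{\su}^\ep=\ep^{(\beta-1)/2}G_1^\ep+\phi Y^\ep .
\]
Hypothesis~\ref{hyp:clt} gives $\phi Y^\ep\Longrightarrow_{\PP}G_{\su}$ in $\cC$, and also $\|R^\ep\|_T=\ep^{1/2}\|Y^\ep\|_T\to0$ in probability. Now apply Lemma~\ref{lem:anneal} with $a_\ep=\ep^{(\beta-1)/2}$ and $V^\ep=\phi Y^\ep$.
\end{proof}

\begin{remark}\label{rmk:correction}
In \cite[Proposition~4.7 and Theorem~4.10]{LHTY}, the limiting variance for $\beta>1$ is given as
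\[
\int_0^t\!\!\int_0^t h(s_1,t)h(s_2,t)\,(s_1\wedge s_2)\,\dd s_1\,\dd s_2 .
\]
This disagrees with \eqref{eq:Gscov}: when $\la(0)>0$ and $t\to0$, it is of order $t^3$, while $\E[G_{\su}(t)^2]\sim\sigma_\psi^2\la(0)^2t$. The proof of Proposition~4.7 there does reach the functional $\phi W$. However, it drops the factor $\sigma_\psi$, and its Step~3 identifies $\phi W(t)$ with $\int_0^th(s,t)W(s)\,\dd s$ instead of $\int_0^th(s,t)\,\dd W(s)$. As a check, for constant $\la$ and a fixed exponential service law, \eqref{eq:Gs} is an Ornstein--Uhlenbeck process, in line with \cite{ABMTD,BDM}.

The correction changes the long-time behavior. Suppose, as in \cite[Proposition~4.8]{LHTY}, that $\la(s)$ and $(1+r)^{\al}\bar F_s(r)$ are bounded above and away from zero. Then $\E[G_{\su}(t)^2]$ is comparable to $\int_0^t(1+r)^{-2\al}\,\dd r$. For large $t$ this is of order $t^{1-2\al}$, $\log t$ or $1$, according as $\al<1/2$, $\al=1/2$ or $\al>1/2$. The limit is therefore not superdiffusive for any $\al>0$.
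\end{remark}

\section{Summary and Future Work}

Under the hypotheses of Section~\ref{sec:setting}, the quenched FCLT reduces to Lemma~\ref{lem:avg} and Propositions~\ref{prop:fidi} and~\ref{prop:tight}, and the annealed limits follow by integration over the environment. The argument depends on the conditionally Poisson input and on a fixed time horizon. It does not cover the general arrival processes of \cite{PZ} or the long-time scaling of \cite{RR,IJB}, and it would be interesting to find equally short proofs in those settings.

\end{document}
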